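# Ontology-Mediated Conjunctive Queries: A Study through Disjunctive Datalog and Free Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An *ontology-mediated query* pairs a database query with an ontology. Over the description logic $\mathcal{ALC}$, atomic queries and unions of conjunctive queries (UCQs) each correspond to a natural fragment of disjunctive datalog. Bienvenu, ten Cate, Lutz, and Wolter asked whether the same holds for single conjunctive queries (CQs). We make three contributions.

First, we answer this question negatively in the following sense. No class of programs that captures ($\mathcal{ALC}$,CQ) is closed under adding connected simple rules, and no such class of monadic programs is closed under deleting rules. Second, we show that the answer becomes positive for connected CQs once inverse roles are available. The fragment is determined by the subgroups of a free group that the cycles of a query generate, and role hierarchies reduce this invariant to parity. Third, we study when a union can be eliminated with an $\mathcal{ALCI}$-ontology. This is decidable for Boolean UCQs with connected disjuncts and no ontology, but undecidable for Boolean unions of two CQs under an $\mathcal{ALC}$-ontology.

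## 1 Introduction

Ontology-based data access (OBDA) uses a logical theory to obtain more complete answers from incomplete data. Bienvenu, ten Cate, Lutz, and Wolter [2] proposed to regard a data schema, an ontology, and a database query as one query. Every ontology language $\mathcal L$ and query language $\mathcal Q$ then yield a query language $(\mathcal L,\mathcal Q)$, whose expressive power can be compared with that of traditional languages.

They proved that ($\mathcal{ALC}$,UCQ) has the same expressive power as monadic disjunctive datalog (MDDlog), and that atomic queries correspond to its unary connected simple fragment. In both cases, inverse roles and role hierarchies add nothing. Between the two cases lie single CQs, and [2] leaves open whether ($\mathcal{ALC}$,CQ) has a natural characterization in disjunctive datalog.

Since the ontology can express disjunction, one may expect unions in the query to be dispensable. Consider, however, the query that asks whether somebody shares a paper or a grant with one of their students:

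$$
\exists xyz\,\big(e(x,y)\wedge r(x,z)\wedge r(y,z)\big)\ \vee\ \exists xyz\,\big(e(x,y)\wedge s(x,z)\wedge s(y,z)\big). \tag{1}
$$

We will see that no $\mathcal{ALC}$-ontology can express (1) with a single CQ, while an ontology with inverse roles can. The latter is possible because the labels of the two triangles, $err^{-1}$ and $ess^{-1}$, are equal in the free group.

In Section 3, we address the question from [2]. All fragments used there are defined by conditions on individual rules. They are closed under deleting rules and under adding connected simple rules. We show that either closure property prevents a class of MDDlog programs from capturing ($\mathcal{ALC}$,CQ). The second does so even for classes of unrestricted disjunctive datalog programs.

In Section 4, we obtain exact characterizations for $\mathcal{ALCI}$ and $\mathcal{ALCHI}$. We associate with every connected CQ a *class*, which records the labels of its walks in a free group. Unions of $k$ connected CQs under $\mathcal{ALCI}$-ontologies capture the connected MDDlog programs whose non-goal rules are simple and whose goal rules fall into $k$ classes. This fragment has both closure properties. The same theorem holds for $\mathcal{ALCHI}$ with $\mathbb Z_2$ in place of the free group.

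In Section 5, we ask when a given query can be expressed with fewer disjuncts. For Boolean UCQs with connected disjuncts, we give a decidable criterion. It yields the strict hierarchy

$$
(\mathcal{ALC},\mathrm{CQ})\prec(\mathcal{ALCI},\mathrm{CQ})\prec(\mathcal{ALCHI},\mathrm{CQ})\prec(\mathcal{ALC},\mathrm{UCQ}).
$$

In contrast, it is undecidable whether a query from ($\mathcal{ALC}$,UCQ) is expressible in ($\mathcal{ALCI}$,CQ), and there is no computable bound on the size of the smallest such rewriting.

Our results concern expressive power and add nothing to the known classifications of data complexity. The characterizations in Section 4 assume connected CQs. The inexpressibility and undecidability results for single CQs do not.

**Related Work.** For ($\mathcal{ALC}$,UCQ), containment is decidable [2, 4]. So is rewritability into first-order logic and monadic datalog [7] and, for Boolean queries, into datalog [13]. Rewritability into instance queries is studied in [8]. Gadgets that trade a union for a single CQ are a familiar tool for lower bounds [9, 4], but there the data may be modified. A gap between CQs and UCQs also occurs for query inseparability [3], where the ontologies are fixed and the queries vary.

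We use the type construction of [2] and a fork argument in the style of Lutz [11]. Our use of high-girth instances follows Feder and Vardi [6]. The correspondence between labelled graphs and subgroups of free groups is due to Stallings [14]; see [10] for the algorithms we need.

## 2 Preliminaries

**Schemas, Instances, and Queries.** Schemas consist of concept names and role names. Instances are finite and non-empty. A *role* is a role name $R$ or its inverse $R^-$, where $R^-(a,b)$ stands for $R(b,a)$. We view a CQ as the set of its atoms, and call a homomorphism from it a *match*. Equality atoms are removed by identifying variables, so answer variables may repeat. $\mathrm{UCQ}_k$ denotes the unions of at most $k$ *connected* CQs.

**Ontology-Mediated Queries.** $\mathcal{ALCI}$ extends $\mathcal{ALC}$ with inverse roles in concepts. $\mathcal{ALCHI}$ additionally has inclusions between roles; declaring two role names to be mutually inverse counts as a use of such inclusions. We write $R\sqsubseteq_{\mathcal O}R'$ if $R\sqsubseteq R'$ follows from the role inclusions of $\mathcal O$, and treat $\forall R.C$ as $\neg\exists R.\neg C$.

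The query $(\mathbf S,\mathcal O,q)$ maps an $\mathbf S$-instance $D$ to the tuples over $\mathsf{adom}(D)$ that are answers to $q$ in every model of $\mathcal O$ containing $D$. It does not matter whether infinite models are admitted [1]. These queries are preserved under homomorphisms [2].

**Disjunctive Datalog.** Programs are negation-free and come with a fixed schema $\mathbf S$ of EDB predicates. All other predicates are IDB. A tuple $\mathbf a$ is an answer if $\mathsf{goal}(\mathbf a)$ holds in every model of the program containing the instance. In MDDlog, all IDB predicates other than $\mathsf{goal}$ are unary.

A rule is *connected* if its body is. It is *simple* if it has at most one EDB atom and no variable repeats in that atom. The IDB predicate $\mathsf{adom}$ is defined by simple rules. Every connected simple non-goal rule of an MDDlog program is equivalent to an $\mathcal{ALC}$-inclusion [2, proof of Theorem 2]. A class of programs *captures* a query language if the two have the same expressive power.

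**Types and Forests.** A *walk* is a sequence $a_0R_1a_1\cdots R_ma_m$ such that each $R_i(a_{i-1},a_i)$ is a fact. Its *label* is the word $R_1\cdots R_m$.

Fix $(\mathbf S,\mathcal O,q)$, a model $M$ of $\mathcal O$, and an element $a$. The *unravelling* $T_a$ is the tree of walks starting at $a$. A node inherits the concept names of its last element. The edge to its extension by $R$ belongs to all $R'$ with $R\sqsubseteq_{\mathcal O}R'$. For $\mathcal{ALC}$ we use only role names in these walks, so all edges point away from the root. In each case $T_a$ is a model of $\mathcal O$ and maps homomorphically to $M$.

A *fragment* of $q$ is a pair $(p,X)$, where $p$ is a subquery of a disjunct and $X$ is a set of variables of $p$. The *type* of $a$ consists of:

- the subconcepts of $\mathcal O$ and the concept names of $\mathbf S$ that are true at $a$;
- the fragments $(p,X)$ that have a match in $T_a$ sending $X$ to the root.

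There are finitely many types. For each type $\tau$, fix an unravelling $T_\tau$ that witnesses it.

An assignment $\tau$ of types to $\mathsf{adom}(D)$ is *coherent* if two conditions hold. First, $A(a)\in D$ implies $A\in\tau(a)$. Second, $R(a,b)\in D$, $R\sqsubseteq_{\mathcal O}R'$, and $C\in\tau(b)$ imply $\exists R'.C\in\tau(a)$ whenever this concept occurs in $\mathcal O$.

The types realized in a model of $\mathcal O$ and $D$ are coherent. Conversely, given a coherent $\tau$, close $D$ under the role inclusions and glue a copy of $T_{\tau(a)}$ to every $a$. By induction on concepts, the resulting *forest* $D[\tau]$ is a model of $\mathcal O$.

**Cycles and Colourings.** Cycles are undirected, and loops and pairs of parallel facts count as cycles. A set of role facts is *2-connected* if it is a single loop, or if it has at least two facts and any two lie on a common cycle within the set. A *block* is a maximal 2-connected set.

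**Lemma 1.** *Let $B$ be an instance, $\pi$ a map from $\mathsf{adom}(B)$ to a finite set $Y$, and $c,n\ge2$. There is a union $G$ of copies of $B$, on which the copies of $\pi$ combine to a single map, such that:*

1. *for every $c$-colouring of $G$, there is a copy in which elements with the same $\pi$-value have the same colour;*
2. *every 2-connected set of at most $n$ facts lies in one copy.*

*Proof.* By Erdős and Hajnal [5], there is a uniform hypergraph $(X,\mathcal E)$ with girth above $n$, chromatic number above $c^{|Y|}$, and edges larger than $\mathsf{adom}(B)$. For each $E\in\mathcal E$, choose an injection $\sigma_E:\mathsf{adom}(B)\to E$ and place a copy of $B$ on $X\times Y$ by $b\mapsto(\sigma_E(b),\pi(b))$. Extend a $c$-colouring of $G$ to $X\times Y$ and view it as a $c^{|Y|}$-colouring of $X$. A monochromatic edge gives Point 1.

Suppose a cycle of length at most $n$ does not lie in one copy. Cut it into maximal segments that do. Consecutive segments belong to different hyperedges, and the ends of each segment have different first coordinates. This gives a cycle of length at most $n$ in the hypergraph, a contradiction. Since every fact other than a loop belongs to only one copy, Point 2 follows. ∎

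Unless a map $\pi$ is specified, we apply Lemma 1 with constant $\pi$.

**Lemma 2.** *Let $Q=(\mathbf S,\mathcal O,q)$ be Boolean, with $q$ a CQ. If the instances on which $Q$ is false are closed under disjoint union, then $q$ can be replaced by one of its connected components.*

*Proof.* $Q$ is the conjunction of the queries $Q_j$ given by the components. If every $Q_j$ were true on some $D_j$ with $Q(D_j)=0$, then $Q$ would be true on the disjoint union of the $D_j$. ∎

## 3 Conjunctive Queries and $\mathcal{ALC}$

We show that ($\mathcal{ALC}$,CQ) cannot be characterized in the way that atomic queries and UCQs can.

**Theorem 1.** *Let $\mathcal P$ be a class of disjunctive datalog programs that captures ($\mathcal{ALC}$,CQ) or ($\mathcal{ALC}$,$\mathrm{UCQ}_1$).*

1. *$\mathcal P$ is not closed under adding connected simple non-goal rules with unary IDB predicates.*
2. *If $\mathcal P$ consists of MDDlog programs, then it is not closed under deleting rules.*

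*Proof of Point 1.* Let $\mathbf S=\{A,r\}$. Take a program in $\mathcal P$ for the query with ontology $\{\top\sqsubseteq\exists r.\top\}$ and CQ $\exists z\,(r(x,z)\wedge r(y,z))$. With $X$ fresh, add the rules

$$
X(x)\leftarrow A(x),\qquad \bot\leftarrow X(x)\wedge r(x,y).
$$

The new query $Q$ returns all pairs if some element of $A$ has an $r$-successor. Otherwise it returns the pairs that are equal or have a common $r$-successor. Suppose that $Q$ is defined by $(\mathbf S,\mathcal O,q(x,y))$ in ($\mathcal{ALC}$,CQ).

On $D=\{A(d),r(a,c),r(b,c)\}$, the pairs $(d,d)$, $(a,a)$, and $(a,b)$ are answers, but $(d,a)$ is not. Let $M$ be a model of $\mathcal O$ and $D$ in which $q(d,a)$ fails. Then $d$ has no $r$-successor $d'$ in $M$, because $(d,a)$ is an answer on $D\cup\{r(d,d')\}$.

Glue to each element of $D$ its unravelling in $M$. The result is a model of $\mathcal O$ that maps to $M$, so $q(d,a)$ still fails in it. The variables $x$ and $y$ are connected in $q$, since otherwise the matches for $(d,d)$ and $(a,a)$ would combine to one for $(d,a)$. Fix a walk from $x$ to $y$ in $q$.

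The match for $(d,d)$ sends this walk to a closed walk at the root of $T_d$. Its label therefore splits into factors $RwR^-$ with $R\ne r$ a role name, where $w$ has as many forward as backward letters and no prefix of $w$ has more backward ones.

Now follow the match for $(a,b)$. A factor that starts at $a$ first moves to a child of $a$, since $r$ is the only role name in $D$. It stays strictly below $a$ until its last letter, which returns to $a$. Hence the walk ends at $a$ and not at $b$, a contradiction. ∎

For Point 2, let $\mathbf S=\{e,r,s\}$. An instance is *balanced* if its elements have integer levels that increase by one along $e$ and are preserved along $r$ and $s$. It is *$n$-balanced* if every subinstance with at most $n$ facts is balanced. We write $G-r$ for $G$ without its $r$-facts. Put

$$
D_r=\{e(a,b),r(a,c),r(b,c)\},\qquad D_s=\{e(a,b),s(a,c),s(b,c)\}.
$$

**Lemma 3.** *Let $Q\in(\mathcal{ALC},\mathrm{CQ})$ be Boolean and true on $D_r$ and $D_s$. For every $n$, the query $Q$ is true on some $G$ such that $G-r$ and $G-s$ are $n$-balanced.*

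*Proof.* Let $Q=(\mathbf S,\mathcal O,q)$. Let $B$ be the disjoint union, up to isomorphism, of all instances $B'$ with at most $|q|$ facts such that $B'-r$ and $B'-s$ are balanced. Apply Lemma 1 with one colour for each type. The resulting $G$ has the required form.

Suppose that $Q(G)=0$. Take a model $M$ of $\mathcal O$ and $G$, and a component $p$ of $q$ that has no match in $M$. In some copy of $B$, all elements have the same type $\tau$. This copy contains an edge for every role name in $\mathbf S$, so assigning $\tau$ everywhere is coherent on every instance. Hence $p$ has matches $\varphi_r$ in $D_r[\tau]$ and $\varphi_s$ in $D_s[\tau]$. We construct a match in $M$.

Let $d_r(x)$ and $d_s(x)$ be the depths of $\varphi_r(x)$ and $\varphi_s(x)$ in their trees. Let $U$ consist of the variables for which both depths are positive. Tree edges point away from the root, so $U$ is closed under successors. Moreover, $U$ does not contain all variables, since otherwise $p$ would match in $T_\tau$ and thus in $M$.

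Let $C$ be a connected component of the restriction of $p$ to $U$. Its *sources* are the variables $x\notin U$ that occur in an atom $R(x,u)$ with $u\in C$. Let $p_C$ consist of the concept atoms on $C$ and the role atoms with target in $C$.

Both depths increase by one along every role atom of $p_C$. Thus $d_r-d_s$ is constant on $p_C$; say $d_r\le d_s$. Then every source has $d_r=0$, so under each match the sources are exactly the variables of $p_C$ of least depth. A connected part of a tree has only one node of least depth. Each of $\varphi_r,\varphi_s$ therefore sends all sources of $C$ to a single node, and under $\varphi_r$ this node is a root. In particular, $p_C$ with its sources is a fragment in $\tau$.

Form $B'$ from the role atoms on the variables outside $U$ by identifying, for each $C$, the sources of $C$. Each of these atoms is sent to a data fact by one of the matches, so $B'$ uses only $\mathbf S$. Both matches respect the identifications.

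In $D_s[\tau]$, give level $0$ to $a$ and $c$ and level $1$ to $b$. In the trees, increase the level along $e$ and preserve it along all other roles. Pulling these levels back along $\varphi_s$ shows that $B'-s$ is balanced. Symmetrically, so is $B'-r$.

Hence $B'$ maps to the monochromatic copy of $B$. (If $B'$ has no facts, it is a single point.) Every variable outside $U$ is a root under one of the matches, so its concept atoms hold at all elements of type $\tau$. Finally, each $p_C$ matches in $M$ with its sources at any prescribed element of type $\tau$. These maps combine to a match of $p$ in $M$, a contradiction. ∎

*Proof of Point 2.* Let $Q_0$ have the ontology $\{\top\sqsubseteq\exists r.\top\sqcap\exists s.\top\}$ and the Boolean CQ

$$
e(x_1,x_3)\wedge r(x_1,y)\wedge r(x_2,y)\wedge s(x_2,z)\wedge s(x_3,z).
$$

It is true on $D_r$ and $D_s$. It is false on every 5-balanced instance, as one sees by attaching trees of $r$- and $s$-successors. Let $\Pi\in\mathcal P$ define $Q_0$. Obtain $\Pi'$ by deleting all rules that mention both $r$ and $s$. These rules never apply on $D_r$ or $D_s$, so $\Pi'$ is true on both.

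Let $n\ge5$ bound the number of EDB atoms in a rule of $\Pi$. Let $B$ be the disjoint union of all balanced instances with at most $n$ facts. Apply Lemma 1 with one colour for each set of IDB predicates. The result is 5-balanced, so $\Pi$ has a model on it without $\mathsf{goal}$. In some copy of $B$, all elements carry the same set $I$ of IDB predicates.

Now let $G-r$ and $G-s$ be $n$-balanced, and label every element of $G$ with $I$. If a rule of $\Pi'$ were violated or derived $\mathsf{goal}$, the facts matched by its body would form a balanced instance of size at most $n$. The same would then happen in the copy of $B$. So $\Pi'$ is false on every such $G$, and by Lemma 3 it defines no query in ($\mathcal{ALC}$,CQ). ∎

## 4 Conjunctive Queries and Inverse Roles

We show that inverse roles restore a natural characterization.

Let $F$ be the free group on the role names. For $\mathbb G\in\{F,\mathbb Z_2\}$, the *value* of a walk is the image of its label in $\mathbb G$. In $\mathbb Z_2$, this is the parity of its length. Let $H(p,x)$ be the subgroup of values of closed walks at $x$ in $p$.

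Let $p$ be a connected CQ with answer variables $x_1,\dots,x_n$.

- If $n\ge1$, its *$\mathbb G$-class* is the tuple $(W_1,\dots,W_n)$, where $W_l$ is the set of values of walks from $x_1$ to $x_l$.
- If $n=0$, its *$\mathbb G$-class* is the conjugacy class of $H(p,x)$, which does not depend on $x$.

Equality of $F$-classes can be tested in polynomial time by Stallings folding [14, 10]. Both disjuncts of (1) have the $F$-class of $\langle e\rangle$.

We view a goal rule as a CQ. An MDDlog program is *$(\mathbb G,k)$-uniform* if all its rules are connected, its non-goal rules are simple, and its goal rules fall into at most $k$ different $\mathbb G$-classes. This condition is preserved by both operations in Theorem 1.

**Theorem 2.** *For every $k\ge1$:*

1. *the $(F,k)$-uniform programs capture $(\mathcal{ALCI},\mathrm{UCQ}_k)$;*
2. *the $(\mathbb Z_2,k)$-uniform programs capture $(\mathcal{ALCHI},\mathrm{UCQ}_k)$.*

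*Proof.* Let $(\mathbf S,\mathcal O,q)$ be given. The non-goal rules guess a predicate $P_\tau$ for each element and forbid the violations of coherence. Each violation involves one fact, so these rules are connected and simple.

The goal rules are obtained as follows. Choose a disjunct $q'$ and a set $E$ of its role atoms. Let $p_1,\dots,p_m$ be the components that remain when the atoms in $E$ are removed and all variables are kept. Let $X_j$ consist of those variables of $p_j$ that are answer variables or occur in $E$. Choose types $\tau_j$ containing $(p_j,X_j)$. Contract each $p_j$ to one variable and label it with $P_{\tau_j}$. Replace each atom $R'(x,y)$ of $E$ by an atom $R(x,y)$ over $\mathbf S$ with $R\sqsubseteq_{\mathcal O}R'$. We include a goal rule for every such choice.

If a model of $\mathcal O$ and $D$ refutes $q(\mathbf a)$, then its types are coherent and no goal rule derives $\mathsf{goal}(\mathbf a)$. Conversely, let $\tau$ be a coherent assignment under which $\mathsf{goal}(\mathbf a)$ is not derived. Then $D[\tau]$ refutes $q(\mathbf a)$: a match would yield an applicable goal rule, with $E$ the set of atoms sent to edges between elements of $D$. So the program defines the given query.

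Each $p_j$ has a match in a tree that sends $X_j$ to the root. For $\mathcal{ALCI}$, every tree edge carries a single role, so closed walks in the tree have trivial value in $F$. For $\mathcal{ALCHI}$, they have trivial value in $\mathbb Z_2$. Hence all walks in $p_j$ between variables of $X_j$ have trivial value, and contracting $p_j$ does not change the class. If $X_j$ is empty, then $q'$ is Boolean and maps to a tree, so both classes are trivial. Thus every goal rule has the class of its disjunct.

For the converse direction, we merge the goal rules $q_1,\dots,q_m$ of one class into a single CQ. This CQ can be folded in $m$ ways. The $i$-th folding places a copy of $q_i$ in the data and everything else in anonymous trees that the ontology generates. The main difficulty is to exclude matches that begin with one folding and continue with another. The construction and its correctness proof are in Appendix A. ∎

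There are only two Boolean $\mathbb Z_2$-classes, and $2^{n-1}+1$ of arity $n\ge1$. This gives the following bound.

**Corollary 1.** *Every query in $(\mathcal{ALCHI},\mathrm{UCQ})$ with connected disjuncts can be expressed in that language with two disjuncts if it is Boolean, and with $2^{n-1}+1$ disjuncts if it has arity $n\ge1$.*

## 5 Eliminating Unions

Theorem 2 characterizes programs. We now ask whether a given Boolean query is *equivalent* to a uniform program. We use one tool in each direction.

The first is a change of syntax. In a Boolean program, a rule $X(x)\leftarrow\vartheta$ can be replaced, with $\bar X$ fresh, by

$$
X(x)\vee\bar X(x)\leftarrow\mathsf{adom}(x),\qquad \mathsf{goal}\leftarrow\vartheta\wedge\bar X(x). \tag{2}
$$

The second shows that a uniform program detects short cycles only through its goal rules.

**Lemma 4.** *Let $\Pi$ be a Boolean uniform program that is true on $D$, and let $n\ge2$. There are an instance $G$ on which $\Pi$ is true and a homomorphism $\pi:G\to D$ with the following property. Every 2-connected set of at most $n$ facts of $G$ lies in a copy, inside $G$, of the EDB part of a goal rule.*

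*Proof.* Let $B$ be the disjoint union of the following pieces, each with its natural map $\pi$ to $D$:

- for every goal rule and every match of its non-empty EDB part in $D$, a copy of that part;
- for every fact of $D$, a fact with the same relation symbol and pairwise distinct arguments.

Apply Lemma 1 to $B$ and $\pi$, with sets of IDB predicates as colours. A small 2-connected set lies in one copy of $B$, and hence in a piece of the first kind.

Suppose that $\Pi$ has a model on $G$ without $\mathsf{goal}$. On some copy of $B$, the IDB predicates factor through $\pi$. They induce a labelling of $D$. Every match of a rule body in this labelling lifts to the copy of $B$, so we obtain a model on $D$ without $\mathsf{goal}$, a contradiction. ∎

### 5.1 Queries without an Ontology

A Boolean UCQ is *reduced* if every endomorphism of a disjunct is an automorphism and no disjunct maps to another. Every Boolean UCQ can be effectively reduced.

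Let $\beta$ be a block of a disjunct $q_i$ and $x$ a variable of $\beta$. A subgroup *fits* $\beta$ if it has a conjugate $W$ with

$$
H(\beta,x)\le W\le H(q_i,x).
$$

This does not depend on the choice of $x$.

**Theorem 3.** *Let $q$ be a reduced Boolean UCQ with connected disjuncts. Then $q$ is expressible in $(\mathcal{ALCI},\mathrm{UCQ}_k)$ iff there are $k$ finitely generated subgroups of $F$ such that every block of every disjunct is fitted by one of them. The same holds for $\mathcal{ALCHI}$ and $\mathbb Z_2$. Both conditions are decidable.*

*Proof.* Let $\Pi$ be a $(\mathbb G,k)$-uniform program for $q$, and let $\beta$ be a block of $q_i$. Apply Lemma 4 with $D=q_i$ and $n\ge|q_i|$. Some disjunct has a match $\varphi$ in $G$. As $q$ is reduced, this disjunct is $q_i$, and we may assume that $\pi\varphi$ is the identity. So $\varphi$ is injective, and $\varphi(\beta)$ lies in a copy $p$ of the EDB part of a goal rule. Homomorphisms preserve values, and therefore

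$$
H(\beta,x)\le H(p,\varphi(x))\le H(q_i,x).
$$

Thus the $k$ classes of $\Pi$ provide the subgroups.

Conversely, root each $q_i$ at a variable. Its blocks and bridges are then arranged in a tree. For a block $\beta$ with top variable $x$, take a conjugate $W$ of one of the subgroups as in the definition of fitting. For each generator of $W$, choose a closed walk at $x$ in $q_i$ with that value, and attach to $\beta$ a fresh closed path at $x$ with the same label. The extended block has group $W$. The extended disjunct contains $q_i$ and maps to $q_i$, so the two are equivalent.

Evaluate the extended disjunct bottom-up with unary IDB predicates. This takes one rule for each extended block, connected simple rules for the bridges and concept atoms, and a rule with head $\bot$ for the root. Applying (2) to the block rules gives a $(\mathbb G,k)$-uniform program, and Theorem 2 applies.

Decidability is clear for $\mathbb Z_2$. For $F$, it suffices to decide whether a single subgroup fits a given set of blocks. If all their groups are trivial, the trivial subgroup does. Otherwise a fitting subgroup is non-trivial. It can be enlarged to an intersection of conjugates of the groups $H(q_i,x)$, one for each block.

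The non-trivial intersections of this form are finitely generated and fall into finitely many conjugacy classes. These can be read off the fibre product of the Stallings graphs [14, 10]. It remains to test whether a candidate $W$ fits $\beta$. If $H(\beta,x)$ is trivial, we test whether $W$ is conjugate to a subgroup of $H(q_i,x)$. Otherwise $H(\beta,x)$ lies in only finitely many conjugates of $W$, which can be computed from the Stallings graph of $W$, and we test each of them. ∎

**Corollary 2.** *The hierarchy*

$$
(\mathcal{ALC},\mathrm{CQ})\prec(\mathcal{ALCI},\mathrm{CQ})\prec(\mathcal{ALCHI},\mathrm{CQ})\prec(\mathcal{ALC},\mathrm{UCQ})
$$

*is strict. So is the hierarchy of the languages $(\mathcal{ALCI},\mathrm{UCQ}_k)$ for $k\ge1$.*

*Proof.* The last inclusion is from [2, Theorem 3], and the others are immediate. Query (1) is expressible in ($\mathcal{ALCI}$,CQ) by Theorem 3. It is not expressible in ($\mathcal{ALC}$,CQ) by Lemma 3 with $n=3$.

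Let $C_m$ be the directed $r$-cycle of length $m$. By Lemma 2 and Theorem 3, $C_3\vee C_5$ gives the second separation and $C_2\vee C_3$ the third. A union of $k+1$ directed cycles of distinct prime lengths needs $k+1$ connected disjuncts in $\mathcal{ALCI}$. ∎

### 5.2 Queries with an Ontology

An ontology can force arbitrarily large neighbourhoods around a cycle. This suffices to encode the word problem for groups.

**Theorem 4.** *It is undecidable whether a given Boolean query from $(\mathcal{ALC},\mathrm{UCQ}_2)$ is expressible in $(\mathcal{ALCI},\mathrm{CQ})$.*

*Proof.* Fix a finitely presented group $\Gamma=\langle\Sigma\mid\mathcal R\rangle$ with undecidable word problem such that $s^2\in\mathcal R$ for every $s\in\Sigma$. To obtain one, take any finitely presented group with undecidable word problem. Replace each generator $x$ by a product $ss'$ of new generators and add the relators $s^2$ and $s'^2$. This amalgamates the group with a dihedral group along $\langle x\rangle$, so the original group embeds [12].

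We use the letters of $\Sigma$ and further letters $\mu,z,t$ as role names. Given a non-empty word $v$ over $\Sigma$ and its inverses, put

$$
\mathcal W_0=\mathcal R\cup\{\mu\},\qquad \mathcal W=\mathcal W_0\cup\{zvz^{-1}\},\qquad W=\langle\mathcal W\rangle\le F.
$$

We need two CQs.

- $P(x)$ has a closed path at $x$ labelled $w$ for each $w\in\mathcal W$, an atom $z(y,x)$, and a closed path at $y$ labelled $w$ for each $w\in\mathcal W_0$.
- The Boolean CQ $\Theta$ has two variables joined by internally disjoint paths labelled $t$ and $wt$, for $w\in\mathcal W$. Every variable carries its own concept name. Thus $\Theta$ is a single block, has no proper endomorphism, and has the class of $W$.

The data schema consists of the symbols of $P$ and $\Theta$. Let $Q$ have the UCQ $\Theta\vee\exists x\,(P(x)\wedge N(x))$ and the ontology

$$
\top\sqsubseteq N\sqcup\bigsqcup_{s\in\Sigma}C_s,\qquad C_s\sqcap\exists s.C_s\sqsubseteq\bot\quad(s\in\Sigma).
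$$

Call an element *active* if it satisfies $P$. Call a set of elements *colourable* if it can be coloured with $\Sigma$ so that no $s$-fact within the set has both ends coloured $s$. Then $Q(D)=1$ iff $\Theta$ matches in $D$ or the set of active elements is not colourable. We show that $Q$ is expressible in ($\mathcal{ALCI}$,CQ) iff $v=1$ in $\Gamma$.

*Suppose that $v=1$ in $\Gamma$.* The *kernel* of $D$ is the largest set $K$ of active elements in which every element has, for each $s\in\Sigma$, an incoming or outgoing $s$-edge within $K$. It is obtained by repeatedly removing an element that lacks such an edge for some $s$. When that element is put back, it can be coloured $s$. Hence every set between $K$ and the set of active elements is colourable iff $K$ is.

Every active element has a closed walk labelled $s^2$. So from each element of $K$, both $s$ and $s^{-1}$ are values of walks of length at most three that end in $K$.

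Write $v$ in $F$ as a product of conjugates $gw^{\pm1}g^{-1}$ with $w\in\mathcal R$. From any $a\in K$, we can follow a walk with value $g$ to an element of $K$, traverse the closed walk for $w$ there, and return. Thus there is a finite set $\mathcal U$ of words with value $v$, independent of $D$, such that every $a\in K$ has a closed walk with label in $\mathcal U$.

Define a predicate $X(x)$ by the rule whose body consists of the closed paths at $x$ for $\mathcal W$. For each $u\in\mathcal U$, define $Y(y)$ by the rule whose body consists of the closed paths at $y$ for $\mathcal W_0\cup\{zuz^{-1}\}$. The elements defined by

$$
X(x)\wedge z(y,x)\wedge Y(y)
$$

are active and include $K$. So $Q$ is defined by these rules, connected simple rules that colour those elements, and $\mathsf{goal}\leftarrow\Theta$. The bodies for $X$ and $Y$ have the class of $W$, and so does $\Theta$. Applying (2) gives an $(F,1)$-uniform program, and Theorem 2 gives a single CQ.

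*Suppose that $v\ne1$ in $\Gamma$ and that $Q$ is expressible in ($\mathcal{ALCI}$,CQ).* By Lemma 2 and Theorem 2, $Q$ is defined by an $(F,1)$-uniform program $\Pi$.

Apply Lemma 4 to $D=\Theta$. The resulting $G$ has no $\mu$-loop and hence no active element, so $\Theta$ matches in $G$. As in the proof of Theorem 3, it follows that the goal rules of $\Pi$ have the class of $W$.

The coset graph of $W$ arises by folding the closed paths for $\mathcal W$ and attaching trees. Its only $\mu$-loop is at the base vertex. Hence the only conjugate of $W$ that contains $\mu$ is $W$ itself. Therefore, whenever a goal rule contains an atom $\mu(u,u)$, it has a closed walk at $u$ with value $zvz^{-1}$. Choose $n\ge2$ that bounds the lengths of these finitely many walks.

Apply Lemma 1 to the disjoint union of one $s$-edge for each $s\in\Sigma$. This gives a non-colourable instance $D_0$ without cycles of length at most $n$. Obtain $D$ by attaching a fresh copy of $P(a)$ to every element $a$ of $D_0$, and write $y_a$ for the copy of $y$. Then $Q(D)=1$.

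Apply Lemma 4 to $D$. As $D$ has no concept facts, $\Theta$ has no match in $G$. So $G$ has an active element. In particular, some element $u$ with a $\mu$-loop has a $z$-edge to an element with a $\mu$-loop. In $D$, only the elements $y_a$ have this property, so $\pi(u)=y_a$ for some $a$. The loop at $u$ lies in a copy of the EDB part of a goal rule. Consequently, $D$ has a closed walk at $y_a$ of length at most $n$ with value $zvz^{-1}$.

To refute this, let $F$ act from the right on $\Gamma\times\{-,0,+\}$:

- letters of $\Sigma$ multiply on $\Gamma\times\{0\}$ and fix all other points;
- $z$ acts by $(g,-)\mapsto(g,0)\mapsto(g,+)\mapsto(g,-)$;
- all other letters act trivially.

Every word of $\mathcal W$ fixes $(g,0)$, and every word of $\mathcal W_0$ fixes $(g,-)$. So $P$ maps to the graph of this action with $x\mapsto(g,0)$ and $y\mapsto(g,-)$, for any $g$.

Our closed walk uses only a tree inside $D_0$. This tree and its attached copies of $P$ therefore map to the graph of the action, with $y_a\mapsto(1,-)$. Hence $zvz^{-1}$ fixes $(1,-)$. But it sends that point to $(v,-)$, a contradiction. ∎

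Equivalence of queries from ($\mathcal{ALCI}$,UCQ) is decidable [2, Theorem 10], so a computable size bound would contradict Theorem 4.

**Corollary 3.** *Among the Boolean queries in $(\mathcal{ALC},\mathrm{UCQ}_2)$ that are expressible in $(\mathcal{ALCI},\mathrm{CQ})$, the size of a smallest such rewriting has no computable bound.*

## 6 Conclusion

Inverse roles and role hierarchies do not affect the expressive power of atomic queries or of UCQs, but each of them increases that of CQs. With inverse roles, connected CQs have a syntactic characterization in disjunctive datalog. Without them, no characterization of the kinds considered in Theorem 1 exists.

Several questions remain. We have not characterized ($\mathcal{ALCI}$,CQ) for disconnected CQs. We do not know whether Point 2 of Theorem 1 extends to non-monadic programs. Finally, we leave open whether expressibility in ($\mathcal{ALC}$,CQ) or in ($\mathcal{ALCHI}$,CQ) is decidable for queries with an ontology.

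## Appendix A. Proofs for Section 4

We complete the proof of Theorem 2. Let $\Pi$ be a $(\mathbb G,k)$-uniform program of arity $n$ over $\mathbf S$.

### A.1 Preparation

Call a role name $R\in\mathbf S$ *void* if $\Pi$ has no model on $\{R(a,b)\}$ or, when $n=0$, none without $\mathsf{goal}$. On an instance with a void role, every tuple is an answer. For each void $R$, we may therefore add $\bot\leftarrow R(x,y)$ and delete the goal rules that mention $R$. For every other $R$, fix a model $A_R$ on $\{R(a,b)\}$ with domain $\{a,b\}$, without $\mathsf{goal}$ if $n=0$.

The ontology $\mathcal O$ contains the inclusions equivalent to the non-goal rules. Let $g,h,t$ be fresh role names. If $\mathbb G=\mathbb Z_2$, then $\mathcal O$ also contains $t\sqsubseteq t^-$ and $R\sqsubseteq t$ for all $R\in\mathbf S$.

If no goal rule remains, use the CQ $N(x)$, with $x$ repeated $n$ times as answer variable, and add $N\sqsubseteq\bot$ for a fresh $N$. Otherwise we construct one CQ and further inclusions for each class, using disjoint sets of fresh concept names. Fix a class with goal rules $q_1,\dots,q_m$. By repeating a rule, assume $m\ge2$.

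### A.2 A Graph that Folds onto Every Goal Rule

Let $\Sigma$ consist of $t$, the role names of $q_1,\dots,q_m$, and their inverses. Obtain $M_i$ from $q_i$ by attaching to each variable a tree in which every node has infinitely many $R$-children for each $R\in\Sigma$. Each tree edge carries one role.

Given a graph $p$ with $\Sigma$-labelled edges and maps $f_i:p\to M_i$, call an edge *$i$-real* if $f_i$ sends it to an atom of $q_i$. Call it *real* if it is $i$-real for some $i$. The *$i$-zones* are the components of $p$ after deleting the $i$-real edges.

**Lemma 5.** *There are a finite connected bridgeless graph $p$ with at least two vertices, vertices $\xi_1,\dots,\xi_n$, and maps $f_i:p\to M_i$ such that:*

1. *$f_i$ preserves edges and their roles, except that for $\mathbb G=\mathbb Z_2$ a $t$-edge may be sent to any tree edge. It sends $\xi_l$ to the $l$-th answer variable of $q_i$.*
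2. *If $e$ is $j$-real and $i\ne j$, then $f_i(e)$ is a tree edge, and no other real edge has this image under $f_i$.*
3. *For every $i$ and every variable $y$ of $q_i$, there is a vertex $z_{i,y}$ with $f_i(z_{i,y})=y$. For each role atom $R(y,y')$ of $q_i$, an $i$-real $R$-edge leads from the $i$-zone of $z_{i,y}$ to that of $z_{i,y'}$. If $y$ is the $l$-th answer variable, then $\xi_l$ lies in the $i$-zone of $z_{i,y}$.*

*Proof.* Choose base points $b_i\in M_i$ such that $H=H(M_i,b_i)$ is independent of $i$. For $n\ge1$, take the first answer variable. For $n=0$, move along a conjugating word. Such a word can be chosen over $\Sigma$, by erasing all other letters.

Create the vertices $z_{i,y}$ and $\xi_l$. For $z=z_{i,y}$, let $w_z$ label a walk from $b_i$ to $y$ in $M_i$. Put $f_i(z)=y$, and for $j\ne i$ let $f_j(z)$ be the end of a walk from $b_j$ labelled $w_z$. For $z=\xi_l$, define $f_j(z)$ as in Point 1, and let $w_z$ label a walk from the first to the $l$-th answer variable of $q_1$.

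Since the $q_j$ have the same class, the values of the walks from $f_j(z)$ to $f_j(z')$ form the set $w_z^{-1}Hw_{z'}$ for every $j$. Thus any such walk in one $M_i$ can be complemented by walks of the same value in all other $M_j$.

Given such walks $\pi_1,\dots,\pi_m$ with labels $u_1,\dots,u_m$, a *channel* from $z$ to $z'$ is a fresh path labelled

$$
u_1\,(u_1^{-1}c\,u_2^{-1})\,u_2\,(u_2^{-1}c\,u_3^{-1})\,u_3\cdots u_m.
$$

For $\mathbb G=F$, let $c=u_1tt^-$. For $\mathbb G=\mathbb Z_2$, let $c=t^N$, where $N$ exceeds every $|u_j|$ and has their common parity. For each $i$, this word can be bracketed as

$$
\prod_{j<i}(u_ju_j^{-1})(c\,u_{j+1}^{-1})\ \cdot\ u_i\ \cdot\ \prod_{i\le j<m}(u_j^{-1}c)(u_{j+1}^{-1}u_{j+1}).
$$

Let $f_i$ send the central factor $u_i$ along $\pi_i$. Let it send each bracket to a closed walk in a fresh branch below the current node. For $F$, this is possible because every bracket has trivial value. For $\mathbb Z_2$, the brackets containing $c$ can use the exception in Point 1. Send $u_ju_j^{-1}$ and $u_j^{-1}u_j$ down a fresh path and back.

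The $i$-real edges of the channel then lie in its factor $u_i$. For $j\neq i$, the edges of the factor $u_j$ go to distinct fresh tree edges under $f_i$. This ensures Point 2.

Insert the following channels:

- from $z_{i,y}$ to $z_{i,y'}$ for each role atom $R(y,y')$ of $q_i$, with $\pi_i$ that atom;
- from $z_{i,y}$ to $\xi_l$ when $y$ is the $l$-th answer variable of $q_i$, with $\pi_i$ empty;
- for each $i>1$, one from some $z_{1,y}$ to some $z_{i,y'}$.

These ensure Point 3 and connectedness. Insert every channel twice, so that there are no bridges. ∎

### A.3 The Query and the Ontology

The CQ $q$ has the vertices of $p$ among its variables. An $R$-edge from $z$ to $z'$, with ends $\varepsilon$ and $\varepsilon'$, is replaced by

$$
g(a_\varepsilon,z),\quad h(b_\varepsilon,a_\varepsilon),\quad R(b_\varepsilon,b_{\varepsilon'}),\quad h(b_{\varepsilon'},a_{\varepsilon'}),\quad g(a_{\varepsilon'},z'),\quad L_\varepsilon(a_\varepsilon),\quad L_{\varepsilon'}(a_{\varepsilon'}).
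$$

For each $l\le n$, add an answer variable $x_l$ and the atoms $h(x_l,a_l)$, $L_l(a_l)$, and $g(a_l,\xi_l)$. All concept names $L$ are fresh, and $q$ is connected.

Each $i$-zone $Z$ is sent by $f_i$ into the tree of a single variable $y_Z$ of $q_i$. Let $T$ be the smallest subtree containing $y_Z$ and the image of $Z$. The *gadget* $\Delta_{i,Z}$ is built from $T$ in three steps.

1. Subdivide every edge of $T$ by the five role atoms above. Call the two new $a$-nodes *deep ramps* and the two new $b$-nodes *partners*.
2. Add a *root* $\rho$ and a *top ramp* $a$, with facts $h(\rho,a)$ and $g(a,y_Z)$.
3. For each end $\varepsilon$ of an edge $e$ within $Z$, put $L_\varepsilon$ on the corresponding deep ramp of $f_i(e)$. For each end $\varepsilon$ of an $i$-real edge at a vertex of $Z$, put $L_\varepsilon$ on the top ramp. Put $L_l$ on the top ramp if $\xi_l\in Z$.

The gadget is a tree, so it is described at $\rho$ by an $\mathcal{ALCI}$-concept $C_{i,Z}$. Add to $\mathcal O$ the inclusion of the *trigger* $\sqcap\{A\mid A(y_Z)\in q_i\}$ in $C_{i,Z}$. An empty trigger is $\top$.

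### A.4 Correctness

**Every answer to $\Pi$ is a certain answer.** Let $\mathbf a$ be an answer to $\Pi$ on $D$, and let $M$ be a model of $\mathcal O$ and $D$. The IDB predicates of $M$ satisfy the non-goal rules on $D$. So some goal rule $q_i$ has a match $\sigma$ for $\mathbf a$ in $M$.

For each $i$-zone $Z$, the trigger holds at $\sigma(y_Z)$, so $\Delta_{i,Z}$ maps to $M$ with its root there. Map each zone through its gadget, and the middle atom of each $i$-real edge along $\sigma$. This is a match for $q(\mathbf a)$, where $q$ is the CQ for the class of $q_i$.

**Every certain answer is an answer to $\Pi$.** Suppose that $\mathbf a$ is not an answer to $\Pi$ on $D$. Start with a model of $\Pi$ on $D$ without $\mathsf{goal}(\mathbf a)$. Repeatedly attach a fresh copy of $\Delta_{i,Z}$, by its root, to every element that satisfies its trigger. Label partners joined by a role $R\in\mathbf S$ as in $A_R$. Other new elements get no IDB predicates. Close under the role inclusions.

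Restricted to $\mathbf S$ and the IDB predicates, the resulting structure $M$ is a disjoint union of the initial model, copies of the $A_R$, and points without facts. Hence $M$ is a model of $\mathcal O$. As goal rules are connected, none of them has a match for $\mathbf a$ in $M$. We show that a match $\varphi$ for $q(\mathbf a)$ would yield one.

We regard the root of a gadget copy as lying outside that copy. Every vertex $z$ of $p$ is the target of a $g$-atom, so $\varphi(z)$ lies in some copy $\gamma(z)$. For an end $\varepsilon$ at $z$, the element $\varphi(a_\varepsilon)$ is a ramp of $\gamma(z)$. Call $\varepsilon$ *top* or *deep* accordingly.

If $\varepsilon$ is top, then its edge is real and $\varphi(b_\varepsilon)$ is the root of $\gamma(z)$. If it is deep, then $\varphi(b_\varepsilon)$ is a partner in $\gamma(z)$. The only $\Sigma$-neighbour of a partner is the other partner of the same pair.

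*Claim. No edge of $p$ has one top end and one deep end.*

Suppose that $e$ does. Its deep end lies in a copy $\gamma$ of some $\Delta_{i,Z}$. The labels show that $e$ is real but not $i$-real, and that its middle atom is sent to the pair of partners $u,u'$ for the tree edge $f_i(e)$.

Consider the copies attached to $u$ or $u'$, together with all copies attached below them. Let $V$ be the set of vertices $z$ for which $\gamma(z)$ is one of these copies. Exactly one end of $e$ is in $V$.

Let $e'$ be any edge with exactly one end $\varepsilon$ in $V$. Then $\varphi(b_\varepsilon)$ is $u$ or $u'$. Indeed, it would otherwise be a partner in one of the copies just considered, and the other end of $e'$ would be in $V$ too. So $\varepsilon$ is top and $e'$ is real. The other end of $e'$ is outside $V$, so it uses a deep ramp of $\gamma$ adjacent to $u$ or $u'$. The label on that ramp gives $f_i(e')=f_i(e)$. By Point 2 of Lemma 5, $e'=e$. Thus $e$ is a bridge, a contradiction. This proves the claim.

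Now let $\gamma(z)$ be a copy of $\Delta_{i,Z}$. The labels imply $z\in Z$. Consider an edge $e$ from $z$ to a neighbour $z'$.

- If $e$ is not $i$-real, its end at $z$ is deep. By the claim, so is the other end, and hence $\gamma(z')=\gamma(z)$.
- If $e$ is $i$-real, both ends are top. As $e$ is real for only one index, $\gamma(z')$ is again a gadget for $i$. The roots of $\gamma(z)$ and $\gamma(z')$ are joined by the role of $e$.

Since $p$ is connected, there is one index $i$ such that every $i$-zone $Z$ is sent into a single copy of $\Delta_{i,Z}$. Let $\sigma(y)$ be the root of $\gamma(z_{i,y})$.

By Point 3 of Lemma 5, $\sigma$ preserves the role atoms of $q_i$. It preserves the concept atoms because gadgets were attached only where their triggers hold. Finally, $L_l$ occurs only on top ramps, so $\varphi(x_l)$ is the root of $\gamma(\xi_l)$. By Point 3 again, this is the image under $\sigma$ of the $l$-th answer variable.

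Thus $\sigma$ is a match for $q_i(\mathbf a)$ in $M$, a contradiction. This completes the proof of Theorem 2. ∎
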